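# Step-Size Conditions for MRL-Filters: Short Proofs for Noiseless Identification of One Parameter at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pessoa and Maragos gave four step-size conditions for training morphological/rank/linear (MRL) filters by the averaged least mean squares (LMS) algorithm. We give short proofs, with explicit quantifiers, for noiseless identification on a finite training set, with unsmoothed gradients and one parameter trained at a time. The central result, the data-independent bound $2/\lambda^2$ for the structuring element, follows from one exact scalar recursion. For every memory length and every order of the samples, all trajectories are bounded below this step size, and some trajectory diverges above it. At the bound itself, convergence from all initial conditions is impossible with memory one, but can occur with memory three. For small steps, the rank is found in finite time if the data determine it and are scanned cyclically. The bounds for the linear coefficients and the mixing parameter are necessary and sufficient for the training error to vanish under every order of the samples. They are not necessary for a single prescribed order.**

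***Index Terms*—Adaptive filtering, convergence, LMS algorithm, morphological filters, rank filters, system identification.**

## I. INTRODUCTION

Rank operations are piecewise linear, so a gradient method applied to them keeps switching between linear regimes. Salembier developed such methods for rank and morphological filters [2], [3]. Pessoa and Maragos [1] extended them to MRL-filters, which mix a rank filter with a linear one, and gave a step-size condition for each of the four filter parameters [1, Props. 4–7]. The result they single out is that the bound for the structuring element does not involve the input.

Later work has studied initialization and learning rates in morphological networks [6], and ways around their sparse gradients [7], [8]. We know of no other proof of the conditions in [1]. The arguments there use three devices:

1. for the structuring element, two subsequences of samples per coordinate, on whose intersection the error is linear;
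2. for the rank, a chain of estimates on a sigmoid, which makes the rank sequence monotone;
3. for each of the two remaining parameters, a comparison of the errors on a chosen sample before and after an update.

This paper contributes:

1. an identity valid for every sample, including those with ties, which removes the subsequences and gives actual divergence above the bound;
2. a proof for the rank that only compares the step with the length of an interval;
3. one argument for both remaining parameters, which also gives the converse.

The identity extends the error formula (D.4) of [1] by keeping an offset that vanishes on the samples chosen there. The monotonicity idea for the rank is from [1]. The third argument is standard LMS theory [4], [5].

Two cautions apply. First, the statements in [1] do not specify the order of the samples, whereas the proofs of necessity choose samples freely. We prove the necessary conditions as conditions for convergence under every order. For the structuring element we also prove the bound for each prescribed order, apart from its endpoint when the memory exceeds one. Section V shows that these restrictions cannot simply be dropped. We also state the identifiability hypothesis that the rank condition needs.

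Second, the copy of [1] available to us lacked its displayed formulas. We reconstructed the algorithm and the form of the bounds from the surrounding text and from memory, so the constants have not been compared symbol by symbol. Each one is derived below and shown to be optimal in a stated sense.

Sections II and III recall the filter and its training. Section IV states the conditions, and Section V gives examples marking their limits. The proofs are in the appendices and use no outside result.

## II. PRELIMINARIES

The definitions follow [1].

*Definition 1—Rank Function:* For $t\in\mathbb R^n$, $R_r(t)$ denotes the $r$th largest component of $t$, counted with multiplicity.

Since $R_r$ is increasing and commutes with the addition of a constant,
$$|R_r(z+u)-R_r(z)|\le\|u\|_\infty. \tag{1}$$

*Definition 2—MRL-Filter:* For a window of input values $x\in\mathbb R^n$, the output is
$$y=\lambda\alpha+(1-\lambda)\beta,\qquad \alpha=R_r(x+a),\qquad \beta=x\cdot b .$$
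Here $a\in\mathbb R^n$ is the structuring element, $b\in\mathbb R^n$ holds the linear coefficients, and $\lambda\in\mathbb R$ is the mixing parameter.

*Definition 3—Rank Indicator Vector:* Suppose that $\nu$ components of $x+a$ equal $\alpha$. The vector $c$ has the value $1/\nu$ at these positions and $0$ elsewhere. We say that the sample $x$ *selects* position $j$ if $c_j>0$.

## III. ADAPTIVE DESIGN

The rank is controlled by a real parameter $\rho$ through
$$r=\lfloor f(\rho)+\tfrac12\rfloor,\qquad f(\rho)=n-\frac{n-1}{1+\exp(-\rho)} .$$
Put $w=(a,\rho,b,\lambda)$, and let $e$ be the desired output minus $y$. Fix a memory $M\ge1$. At step $i$, the symbol $\langle\cdot\rangle$ denotes the average over the samples $x(i-M+1),\dots,x(i)$, with all filter quantities evaluated at $w(i)$. The cost is $J(i)=\langle e^2\rangle$. The unsmoothed algorithm of [1], with step size $\mu>0$, is
$$w(i+1)=w(i)+\mu\,\big\langle e\,\big(\lambda c,\ \lambda s,\ (1-\lambda)x,\ \alpha-\beta\big)\big\rangle,\qquad s=1-\frac{\nu}{n}. \tag{2}$$

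## IV. CONVERGENCE CONDITIONS

As in [1], the desired output comes without noise from a filter $w^*=(a^*,\rho^*,b^*,\lambda^*)$ of rank $r^*$. One parameter is trained by (2), and the other three are held at their true values.

The samples come from a finite set $X\subset\mathbb R^n$, such as the windows of an image. An *order* is any sequence $x(k)$ in $X$. It is *cyclic* if it is periodic and contains all of $X$. We write
$$z=x+a^*,\qquad U=\max_{x\in X}\,[R_1(z)-R_n(z)].$$
Propositions 1–4 correspond to Propositions 4–7 of [1].

**Proposition 1:** Let $a$ be trained, with $\lambda^*\ne0$, and put $\mu_a=2/(\lambda^*)^2$.

a) If $\mu>\mu_a$, then for every $M$ and every order, some initial condition gives $\|a(i)-a^*\|\to\infty$.

b) Let $\mu=\mu_a$, and let either $M=1$ or the order be constant. Then there are initial conditions arbitrarily close to $a^*$ for which $\|a(i)-a^*\|$ is a positive constant and $J(i)$ stays bounded away from zero.

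c) If $\mu<\mu_a$, then for every $M$ and every order, all trajectories are bounded, and those starting close enough to $a^*$ satisfy $J(i)\to0$. The latter also converge to $a^*$ if the order is cyclic and each position is, for some sample, the only position where $z$ equals $R_{r^*}(z)$.

In particular, convergence to $a^*$ from every initial condition requires $\mu\le\mu_a$ under any given order. It requires $\mu<\mu_a$ if $M=1$, or if it is demanded under every order.

*Proof:* Given in Appendix A.

Thus $\mu_a$ is the exact threshold between boundedness and divergence, whatever the data. For $n\ge2$, convergence in c) can only be local, because a component placed far enough away is never selected (see the end of Appendix A).

For the rank, let $I$ be the interval of those $\rho$ that give $r=r^*$, and let $W$ be its length. For $n\ge2$ and $r^*\in\{1,n\}$, $I$ is a half-line and $W=\infty$. For $1<r^*<n$, solving $f(\rho)=r^*\pm\frac12$ gives
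$$W=\ln\frac{(r^*-\frac12)(n-r^*+\frac12)}{(r^*-\frac32)(n-r^*-\frac12)}\ \ge\ \frac4{n-1},$$
where the inequality follows from $|f'|\le(n-1)/4$.

**Proposition 2:** Let $\rho$ be trained, with $n\ge2$, $\lambda^*\neq0$ and $U>0$, and suppose that
$$\mu\le\mu_\rho=\frac{nW}{(n-1)(\lambda^*)^2\,U}.$$
Then $\rho(i)$ and $r(i)$ converge monotonically for every $M$, order and initial condition. If the order is cyclic and no other rank reproduces the desired output on all of $X$, then $r(i)=r^*$ and $\rho(i)$ is constant after finitely many steps.

*Proof:* Given in Appendix B.

Hence $\mu\le 4n/[(n-1)^2(\lambda^*)^2U]$ suffices for every $r^*$. The hypothesis on other ranks is unavoidable, since a process started at a rank that reproduces the desired output never moves.

**Proposition 3:** Let $b$ be trained, with $\lambda^*\ne1$ and $X\neq\{0\}$. Fix any $M$, and put
$$\mu_b=\frac{2}{(1-\lambda^*)^2\max_{x\in X}\|x\|_2^2}.$$

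a) If $\mu\ge\mu_b$, then for some order and some initial conditions arbitrarily close to $b^*$, neither $b(i)-b^*$ nor $J(i)$ tends to zero.

b) If $\mu<\mu_b$, then $J(i)\to0$ for every order and initial condition. Moreover, $b(i)\to b^*$ if the order is cyclic and $X$ spans $\mathbb R^n$.

**Proposition 4:** Let $\lambda$ be trained, with $\alpha\ne\beta$ for some sample. Then Proposition 3 holds with $\lambda$ in place of $b$, without the spanning hypothesis, and with the bound
$$\mu_\lambda=\frac{2}{\max_{x\in X}(\alpha-\beta)^2}.$$

*Proof of Propositions 3 and 4:* Given in Appendix C.

## V. EXAMPLES

These examples show where the statements cannot be strengthened. The proofs do not depend on them.

### A. Example 1: The Endpoint for the Structuring Element

Take $n=2$, $r^*=1$, $a^*=0$, $\lambda^*=1$, $M=3$ and $\mu=\mu_a=2$. Let the samples alternate between $(0,-3)$ and $(-3,0)$. We show that $a(i)\to0$ from every initial condition. The strict inequality $\mu<\mu_a$ is therefore not necessary for a prescribed order and general $M$.

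The share $p$ of the sample $(0,-3)$ in the memory alternates between $2/3$ and $1/3$. Put $N=\max_j|a_j-\frac12|$. By symmetry, it suffices to describe a step with $a_1\ge a_2$. Equation (2) gives three cases.

1. If $a_1-a_2<3$, the new vector is $\pm\frac13(a_1,-a_2)$. The new $N$ is at most $(N+2)/3$.
2. If $a=(v+3,v)$, then $N=\frac32+|v+1|$. The new vector is $(-1-\frac23v,\frac23v)$ or $(1-\frac13v,\frac13v)$. The new $N$ is at most $\frac76+\frac23|v+1|\le N-\frac13$.
3. If $a_1-a_2>3$, then $a_2$ is unchanged and $a_1$ becomes $h-a_1$, where $h=6(1-p)\in\{2,4\}$. Since $\frac12-a_1<h-a_1-\frac12<\frac12-a_2$, $N$ does not increase.

Suppose that $N\ge\frac32$ forever. Then cases 1 and 2 lower $N$ by at least $\frac13$, so eventually only case 3 occurs, and $a$ is bounded. From then on, $\min_j a_j$ never increases, and it drops by more than $3$ whenever the components exchange order. Hence exchanges eventually stop. One component then undergoes $t\mapsto2-t$ and $t\mapsto4-t$ alternately, so it drifts by $2$ every two steps. This contradicts boundedness.

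Thus $N<\frac32$ at some time. This forces case 1, which preserves $N<\frac32$ and divides $\|a\|$ by $3$.

### B. Example 2: A Prescribed Order for the Linear Parameters

Take $n=M=1$ and $a^*=b^*=\lambda^*=0$, with samples alternating between $1$ and $3$. Then $\mu_b=\mu_\lambda=2/9$. Whether $b$ or $\lambda$ is trained, two steps multiply the parameter error by $(1-\mu)(1-9\mu)$. The process therefore converges for all $\mu$ near $1$, and "some order" in Propositions 3 and 4 cannot become "every order."

### C. Example 3: Optimality of the Rank Bound

Let $M=1$, $1<r^*<n$ and $\mu>\mu_\rho$. Choose $\rho_1$ and $\rho_2$ just to the left and right of $I$, with ranks $r^*+1$ and $r^*-1$, so that
$$\rho_2-\rho_1=\mu(\lambda^*)^2(1-1/n)\Delta\quad\text{for some }0<\Delta<U.$$
Alternate two samples whose vectors $z$ have distinct components and range $U$. Let the first have $R_{r^*}-R_{r^*+1}=\Delta$ and the second have $R_{r^*-1}-R_{r^*}=\Delta$. Started at $\rho_1$, the process alternates between $\rho_1$ and $\rho_2$. So no larger bound depending only on $n$, $r^*$, $\lambda^*$ and $U$ holds for all $M$.

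## VI. CONCLUSIONS

In noiseless training of the structuring element alone, each component obeys a scalar LMS recursion whose input lies in $[0,1]$ and whose target is bounded. This is why the threshold $2/(\lambda^*)^2$ does not depend on the data. The rank condition says that one step cannot jump over the target interval. The other two conditions are the classical LMS bound for the worst order of the samples. Noise, smoothed gradients and joint training of several parameters are not covered here, nor by the propositions of [1].

## APPENDIX A: PROOF OF PROPOSITION 1

Put $u=a-a^*$, $\eta=\mu(\lambda^*)^2$ and $\delta_j=R_{r^*}(z)-z_j$, so that $|\delta_j|\le U$. If a sample selects $j$, then $\alpha=z_j+u_j$, and hence $e=\lambda^*(\delta_j-u_j)$. If it does not, then $c_j=0$. Therefore (2) is exactly
$$u_j\leftarrow u_j+\eta\,\langle c_j(\delta_j-u_j)\rangle. \tag{A.1}$$
When all $M$ samples select one and the same position $j$ and no other, only that component changes:
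$$u_j\leftarrow(1-\eta)u_j+\eta\langle\delta_j\rangle. \tag{A.2}$$

**a)** Let $q=\eta-1>1$ and $C=\eta U/(q-1)$. Choose $K>0$ so large that
$$(K-C)q^{1/n}-(K+C)>U,$$
and start from $u_j=Kq^{j/n}$. We show by induction that every step has the form (A.2).

Suppose that this holds so far, and that component $j$ has been updated $m_j$ times. Unrolling (A.2) gives
$$\big|(-q)^{-m_j}u_j-Kq^{j/n}\big|\le\eta U\sum_{l\ge1}q^{-l}=C,$$
and so
$$(K-C)\,q^{m_j+j/n}\le|u_j|\le(K+C)\,q^{m_j+j/n}. \tag{A.3}$$
The exponents $m_j+j/n$ are positive and differ pairwise by at least $1/n$. By the choice of $K$, the components of $u$ therefore differ pairwise by more than $U$. Adding any $z$ preserves their strict ordering. Thus every sample selects only the position of the $r^*$th largest component of $u$, and the next step again has the form (A.2).

After $i$ steps, some $m_j$ is at least $i/n$. Then (A.3) gives $\|u(i)\|_\infty\ge(K-C)q^{i/n}\to\infty$.

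**b)** Let $\gamma$ be the least nonzero value of $|\delta_j|$ over all samples and positions, with $\gamma=\infty$ if there is none. A selected position satisfies $u_j-\delta_j=R_{r^*}(z+u)-R_{r^*}(z)$, so $|\delta_j|\le2\|u\|_\infty$ by (1). Consequently,
$$\|u\|_\infty<\gamma/2\ \text{ and }\ c_j>0\quad\Longrightarrow\quad\delta_j=0. \tag{A.4}$$

Start with the moduli $|u_j|$ distinct and in $(0,\gamma/2)$. By hypothesis, the $M$ samples in the memory coincide. By (A.4), all selected positions have the same value of $u_j$, so just one is selected. Since $\eta=2$, (A.2) reads $u_j\leftarrow-u_j$. The moduli therefore never change, and $J(i)\ge(\lambda^*)^2\min_ju_j(0)^2>0$.

**c)** Let $\kappa=1-|1-\eta|\in(0,1]$ and $p_j=\langle c_j\rangle\in[0,1]$. By convexity, $|1-\eta p_j|\le1-\kappa p_j$. So (A.1) gives
$$|u_j(i+1)|\le(1-\kappa p_j)\,|u_j(i)|+\kappa p_j\,(\eta U/\kappa). \tag{A.5}$$
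Hence $|u_j(i)|\le\max\{|u_j(0)|,\eta U/\kappa\}$ for all $i$.

If $\|u(0)\|_\infty<\gamma/2$, then (A.4) removes the last term of (A.5), and this ball is never left. Whenever $j$ is selected, $p_j\ge1/(nM)$. Thus every component that is selected infinitely often tends to zero. Since $e=-\lambda^*u_j$ for a selected $j$, it follows that $J(i)\to0$. Under the last hypothesis of c), (A.4) shows that every position is selected in each period, so $u(i)\to0$. ∎

*Remark:* For $\eta<2$, start with $r^*-1$ components of $u$ equal to $K$, one equal to $0$, and the rest equal to $-K$, where $K>U+\eta U/\kappa$. By (A.5) and induction, only the middle component is ever selected. For $n\ge2$, this trajectory does not converge to $a^*$.

## APPENDIX B: PROOF OF PROPOSITION 2

By (2), the increment of $\rho$ is
$$\mu(\lambda^*)^2\,\big\langle s\,[R_{r^*}(z)-R_r(z)]\big\rangle .$$
It vanishes on $I$. To the left of $I$ we have $r>r^*$, and every term is nonnegative. To the right of $I$, every term is nonpositive.

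The increment has modulus at most $\mu(\lambda^*)^2(1-1/n)U\le W$. Since $I$ is a half-open interval of length $W$, or a half-line, no step can cross it. Thus $\rho(i)$ moves toward $I$, and either stops in it or stays on one side. In both cases it converges monotonically, and the monotone integer sequence $r(i)$ is eventually a constant $\bar r$.

Under the additional hypotheses, suppose that $\bar r\ne r^*$. Then some sample has $R_{\bar r}(z)\ne R_{r^*}(z)$, and hence $s\ge1/n$. It contributes the same nonzero term in every late period, and no term has the opposite sign. This contradicts the convergence of $\rho(i)$. So $\rho(i)$ enters $I$ and stops. ∎

## APPENDIX C: PROOF OF PROPOSITIONS 3 AND 4

Let $(u,g)$ stand for $(b-b^*,\,(1-\lambda^*)x)$ or for $(\lambda-\lambda^*,\,\alpha-\beta)$. In both cases, $g$ depends only on the sample, and
$$e=-g\cdot u,\qquad u\leftarrow u+\mu\langle eg\rangle .$$
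The stated bound is $2/L$, where $L=\max_X\|g\|_2^2$.

**a)** Repeat a sample that attains $L$, and start from $u(0)=\varepsilon g$ with $\varepsilon\ne0$. Then $u(i)=(1-\mu L)^i\varepsilon g$. If $\mu L\ge2$, neither $u$ nor $e$ tends to zero.

**b)** Since $\|\langle eg\rangle\|_2^2\le LJ$, expanding the square gives
$$\|u(i+1)\|_2^2\le\|u(i)\|_2^2-\mu(2-\mu L)J(i).$$
If $\mu L<2$, then $\sum_iJ(i)<\infty$. Hence $J(i)\to0$ and $u(i+1)-u(i)\to0$.

In a cyclic order, every sample recurs with bounded gaps, so $g\cdot u(i)\to0$ for each of them. By hypothesis the vectors $g$ span the parameter space, and therefore $u(i)\to0$. ∎
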